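\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Par}{par}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nullity}{nullity}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{A Dimension Count for the Well-Posedness of\\ Convex Regularized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Everink, Dong and Andersen showed that a dimension count decides whether least squares with a convex piecewise linear regularizer is well-posed. We determine how far this principle extends. For a class of convex regularizers that we call locally cylindrical, the problem is well-posed exactly when the set of all attainable solutions has the same dimension as the set of feasible fitted values. The class is closed under sums and affine substitutions, and we prove that adding any further finite convex function to it destroys the criterion. It contains all convex piecewise cubic functions, for which we also show that the solution map is globally Lipschitz. Both the criterion and the Lipschitz property fail in degree four. We also treat non-smooth data fidelities and the complexity of checking the criterion.
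\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear inverse problem or a linear regression, an unknown vector $x\in\R^n$ has to be recovered from noisy observations $b\approx Ax$, where $A\in\R^{m\times n}$ is known. The observations rarely determine $x$, so one selects a regularizer $f:\R^n\to\R\cup\{\infty\}$ and computes
\begin{equation}\label{eq:ls}
 S(b):=\argmin_{x\in\R^n}\Big\{\tfrac12\|Ax-b\|^2+f(x)\Big\}.
\end{equation}
All regularizers in this paper are proper, convex and lower semicontinuous, and $\|\cdot\|$ is the Euclidean norm. A constraint $x\in P$ is encoded by the function $\chi_P$, which equals $0$ on $P$ and $\infty$ elsewhere. Problem \eqref{eq:ls} is \emph{well-posed} when
\begin{enumerate}
\item $S(b)$ is non-empty for every $b\in\R^m$,
\item $S(b)$ never contains two points,
\item the resulting map $b\mapsto S(b)$ is continuous.
\end{enumerate}

Sufficient conditions for uniqueness were given for the lasso in \cite{Tib} and for the generalized lasso in \cite{AT}. Exact conditions were found in \cite{ES,ST,TSGS} for the lasso, polyhedral norms and support functions of finite sets. Everink, Dong and Andersen \cite[Theorem 1.1]{EDA} extended them to every convex piecewise linear $f$ with full-dimensional domain. Their criterion for well-posedness is
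\begin{equation}\label{eq:eda}
 \row(A)\cap\partial f(x)\neq\emptyset\quad\Longrightarrow\quad\dim\partial f(x)\ge\nullity(A).
\end{equation}
It only compares dimensions, and never asks how $\Null(A)$ is positioned relative to the directions in which $f$ is flat. However, it is tied to piecewise linearity. For $f=\|\cdot\|^2$ the problem is always well-posed, while \eqref{eq:eda} fails unless $A$ is injective.

For other regularizers, the exact conditions that we know of concern one data vector and do involve the position of $\Null(A)$. See \cite{XZ} for uniqueness and \cite{CHNS} for local Lipschitz stability; the latter is developed further in \cite{SHN}. Global Lipschitz estimates are available when the graph of the solution map is piecewise polyhedral, as for piecewise quadratic problems \cite{Rob,KT,MWY}, and for best approximation from subspaces in finite-dimensional $l_q$ spaces with $q\ge2$ \cite{HK}. Yang, Yao and Zhang \cite{YYZ} recently obtained local estimates for set-valued solution maps with $l_1$-type and structured piecewise quadratic regularizers.

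Here we show that a dimension count decides well-posedness far beyond the piecewise linear case, and we locate the point at which it stops doing so. The two quantities to compare are the dimension of the \emph{accessible set} $M$ and the number $r$, where
\begin{equation}\label{eq:M}
 M:=\{x\in\R^n\mid\row(A)\cap\partial f(x)\neq\emptyset\},\qquad r:=\dim A(\dom f).
\end{equation}
We use the topological dimension, with $\dim\emptyset=-1$. For convex or semialgebraic sets it is the usual dimension. If $\dom f$ is full-dimensional, then $r=\rank(A)$.

We call $f$ \emph{locally cylindrical} if every direction in which $f$ is affine around a point remains such a direction at all nearby points of the domain (Definition \ref{def:lc}). Examples are piecewise linear functions, strictly convex functions, analytic functions and all convex functions of one variable, together with everything obtained from them by sums and affine substitutions.

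\begin{theorem}[Necessary and sufficient conditions for well-posedness]\label{thm:main}
Let $A\in\R^{m\times n}$ and let $f$ be locally cylindrical. The following are equivalent:
\begin{enumerate}
\item[(i)] problem \eqref{eq:ls} is well-posed;
\item[(ii)] $\dim M=r$;
\item[(iii)] $S(b)$ is a single point for every $b$ in a dense subset of $\R^m$.
\end{enumerate}
Moreover, if $M\neq\emptyset$, then $\max_b\dim S(b)=\dim M-r$.
\end{theorem}

For piecewise linear $f$, condition (ii) gives back \eqref{eq:eda} and removes the assumption on the domain (Corollary \ref{cor:pl}). The next theorem shows that the hypothesis on $f$ is the right one if regularizers may be combined with each other.

\begin{theorem}[The class cannot be enlarged]\label{thm:max}
Let $f$ be convex and locally Lipschitz on a non-empty polyhedral domain, for instance any finite convex function. Consider the proper functions of the form
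\begin{equation}\label{eq:gen}
 F(\xi)=\sum_{i=1}^4f(L_i\xi)+h(L_0\xi)+\chi_P(\xi),
\end{equation}
with $L_0,\dots,L_4$ linear, $h$ finite and strictly convex, and $P$ polyhedral. The equivalence of (i) and (ii) holds for all these regularizers and all forward operators if and only if $f$ is locally cylindrical.
\end{theorem}

The theorem of \cite{EDA} concerns piecewise polynomials of degree one. In this scale, the exact limit turns out to be degree three.

\begin{theorem}[The threshold is degree three]\label{thm:cubic}
Let $f$ be convex and piecewise polynomial of degree at most three, with polyhedral pieces. Then $f$ is locally cylindrical, and \eqref{eq:ls} has a single-valued, globally Lipschitz solution map on $\R^m$ if and only if $\dim M=r$.

In degree four, already for $n=2$, there is an ill-posed problem with $\dim M=r$, and there is a well-posed problem whose solution map is not locally Lipschitz.
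\end{theorem}

The Lipschitz bound is explicit, does not depend on the regularization weight, and remains valid for non-unique solutions (Theorem \ref{thm:lip}). Estimates of this kind were asked for in the conclusions of \cite{EDA}.

Local cylindricity is a relative of Brown's property (P) of normed spaces, which governs the lower semicontinuity of metric projections \cite{Bro,BMW}; see \cite{Reif} for convex sets. The implication from (iii) to (i) parallels Rozema's theorem on almost Chebyshev sets \cite{Roz}. To our knowledge, the dimension criterion beyond the piecewise linear case, its converse and the degree threshold are new.

Section \ref{sec:lc} develops the geometry of locally cylindrical functions. Section \ref{sec:wp} treats existence, uniqueness and continuity, and proves Theorem \ref{thm:main} and the positive part of Theorem \ref{thm:cubic}. Section \ref{sec:imp} contains special cases, other data fidelities, the quartic counterexamples, the proof of Theorem \ref{thm:max} and a complexity result.

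\section{Locally cylindrical functions}\label{sec:lc}

Two solutions of \eqref{eq:ls} for the same data are joined by a segment on which $f$ is constant. A dimension count can only notice this segment if it comes with a whole family of parallel ones. Subsection \ref{sub:flat} turns this requirement into a definition, Subsection \ref{sub:ex} gives examples, and Subsection \ref{sub:pp} deals with piecewise polynomials. For a non-empty convex set $C$, we write $\Par C$ for the linear subspace parallel to its affine hull.

\subsection{Flat directions}\label{sub:flat}

For $x\in\dom f$, the set of \emph{flat directions} is
\[
 E_f(x):=\{d\in\R^n\mid f\text{ is finite and affine on }[x-\varepsilon d,x+\varepsilon d]\text{ for some }\varepsilon>0\}.
\]
It is the cone generated by the symmetric convex set $\{d\mid f(x+d)+f(x-d)\le2f(x)\}$, so it is a linear subspace.

\begin{definition}[locally cylindrical function]\label{def:lc}
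A proper, convex, lower semicontinuous function $f$ is \emph{locally cylindrical} if each $x\in\dom f$ is the center of an open ball $U$ such that $E_f(x)\subseteq E_f(z)$ for all $z\in U\cap\dom f$.
\end{definition}

Since $E_f(x)$ has a finite basis, it is enough to find a ball for each $d\in E_f(x)$ separately. The definition says nothing about slopes, but convexity forces them to agree.

\begin{lemma}[local splitting]\label{lem:split}
Let $f$, $x$ and $U$ be as in Definition \ref{def:lc}, and let $d\in E_f(x)$. Then
\[
 f(z+d)=f(z)+f'(x;d)\qquad\text{whenever }z,z+d\in U,
\]
where $f'(x;d)$ is the directional derivative and both sides may be infinite.
\end{lemma}

\begin{proof}
Let $z\in U\cap\dom f$ and let $I$ be the interval of all $s$ with $z+sd\in U$. The set $J=\{s\in I\mid f(z+sd)<\infty\}$ is an open interval on which $s\mapsto f(z+sd)$ is locally affine, hence affine. By lower semicontinuity, $J$ is also closed in $I$. Thus $J=I$, and $f(z+sd)=f(z)+s\,c(z)$ on $I$ for some number $c(z)$. In particular, two points of $U$ that differ by $d$ lie both inside or both outside $\dom f$.

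It remains to prove $c(z)=c(x)$. Choose $\delta>0$ with $[x,z]+[-\delta,\delta]d\subseteq U$, and put $z_j=x+\frac{j}{2N}(z-x)$. For $0<j<2N$, the point $z_j$ is the midpoint of $z_{j-1}\pm\delta d$ and $z_{j+1}\mp\delta d$. Convexity gives
\[
 \delta\,|c(z_{j+1})-c(z_{j-1})|\le f(z_{j+1})-2f(z_j)+f(z_{j-1}).
\]
Sum the left side over odd $j$ and the non-negative right side over all $j$. This yields
\[
 \delta\,|c(z)-c(x)|\le f(z)-f(z_{2N-1})-f(z_1)+f(x).
\]
A finite, convex, lower semicontinuous function on a segment is continuous, so the right side tends to zero as $N\to\infty$.
\end{proof}

\subsection{Examples and calculus}\label{sub:ex}

\begin{proposition}[building blocks]\label{prop:calc}
A proper, convex, lower semicontinuous function is locally cylindrical in each of the following cases:
\begin{enumerate}
\item[(a)] it is strictly convex on its domain;
\item[(b)] it is a function of one real variable;
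\item[(c)] it is finite and real analytic on $\R^n$;
\item[(d)] it equals $\chi_C$, where the boundary of $C$ contains no non-trivial segment;
\item[(e)] it equals $f+g$, $\lambda f$ or $f(L\,\cdot+c)$, where $f,g$ are locally cylindrical, $\lambda>0$, $L$ is a matrix and $c$ is a vector.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), there are no non-zero flat directions. In cases (b) and (d), a point with a non-zero flat direction has a neighborhood on which the function is affine. In case (c), a function that is affine on a segment is affine on the whole line through it. The closed convex epigraph then contains a line and is invariant under translations along that line, so the flat directions are the same at all points. Case (e) follows from
\[
 E_{f+g}(x)=E_f(x)\cap E_g(x),\qquad E_{\lambda f}(x)=E_f(x),\qquad E_{f(L\cdot+c)}(x)=L^{-1}E_f(Lx+c).
\]
The first identity holds because second differences of convex functions are non-negative.
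\end{proof}

In particular, every proper sum $\sum_i\phi_i(a_i^Tx)$ of lower semicontinuous convex ridge functions is locally cylindrical. This covers the elastic net, Huberized anisotropic total variation, entropy penalties and $\|Lx\|_q^q$ for $q\ge1$. The smoothed isotropic total variation $\sum_i(\varepsilon+\|L_ix\|^2)^{1/2}$ with $\varepsilon>0$ is covered by (a) and (e). Polyhedral and ellipsoidal constraints may be added to any of these.

\subsection{Piecewise polynomial functions}\label{sub:pp}

A convex function $f$ is \emph{piecewise polynomial} of degree at most $q$ if $\dom f$ is the union of finitely many non-empty polyhedra $P_i$, and $f$ agrees on $P_i$ with a polynomial $p_i$ of degree at most $q$. The pieces may have any dimension and need not form a complex. The domain of such a function is polyhedral \cite[Theorem 19.6]{Roc}, and $f$ is continuous on it.

We will twice use the following fact. If a polyhedron $D$ contains $[x-2d,x+2d]$, then
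\begin{equation}\label{eq:tube}
 [z-d,z+d]\subseteq D\qquad\text{for all }z\in D\text{ close to }x.
\end{equation}
Indeed, each inequality describing $D$ is either strict on $[x-d,x+d]$ or unaffected by translations along $d$.

\begin{lemma}[gluing]\label{lem:glue}
A convex piecewise polynomial function is locally cylindrical if each piece has the following property:
\begin{equation}\label{eq:star}
 p_i\text{ is affine on }[z,z+d]\subseteq P_i\quad\Longrightarrow\quad d^T\nabla p_i\text{ is constant on }P_i.
\end{equation}
\end{lemma}

\begin{proof}
Let $0\neq d\in E_f(x)$, scaled so that $f(x+sd)=f(x)+cs$ for $|s|\le2$. Each piece meets $[x-d,x+d]$ in the empty set, a point or a non-trivial segment. Choose $-1<s_-<0<s_+<1$ so that $x+s_\pm d$ avoid the finitely many one-point intersections. By \eqref{eq:star}, $d^T\nabla p_i=c$ on every piece that contains $x+s_-d$ or $x+s_+d$. Since all pieces are closed, these pieces cover neighborhoods of the two points in $\dom f$.

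Now let $z\in\dom f$ be close to $x$. By \eqref{eq:tube}, the convex function $s\mapsto f(z+sd)$ is finite on $[-1,1]$. It has slope $c$ near $s_-$ and near $s_+$, and therefore on all of $[s_-,s_+]$. Hence $d\in E_f(z)$.
\end{proof}

Cubic polynomials are special because their Hessian is an affine function of the point. The same feature underlies the study of their local minima in \cite{AZ}.

\begin{lemma}[convex cubics]\label{lem:cubic}
Let $p$ be a polynomial of degree at most three that is convex on a non-empty polyhedron $P$, and put $T=\Par P$.
\begin{enumerate}
\item[(a)] The pair $(p,P)$ satisfies \eqref{eq:star}.
\item[(b)] There are finitely many vectors $a_j\in\R^n$ such that, for each $z\in P$, suitable weights $w_j\ge0$ give
\[
 u^T\nabla^2p(z)u=\sum_jw_j(a_j^Tu)^2\qquad\text{for all }u\in T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=\nabla^2p$, and let $\Theta$ be the third derivative of $p$. It is a constant symmetric trilinear form, and
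\[
 u^T(H(z')-H(z))v=\Theta(u,v,z'-z).
\]
The form $H(z)$ is positive semidefinite on $T$ for $z\in\relint P$, and by continuity for all $z\in P$. Thus, for $z\in P$ and $d\in T$,
\begin{equation}\label{eq:psd}
 d^TH(z)d=0\quad\Longrightarrow\quad u^TH(z)d=0\text{ for all }u\in T.
\end{equation}

(a) Let $p$ be affine on $[z,z+d]\subseteq P$. Apply \eqref{eq:psd} at both endpoints and subtract to get $\Theta(u,d,d)=0$ for all $u\in T$. For any $z'\in P$, symmetry of $\Theta$ gives
\[
 d^TH(z')d=d^TH(z)d+\Theta(z'-z,d,d)=0.
\]
By \eqref{eq:psd}, all derivatives of $d^T\nabla p$ along $T$ vanish on $P$.

(b) By the Minkowski--Weyl theorem, there are finitely many points $v_i\in P$ and recession directions $e_l$ of $P$ such that each $z\in P$ can be written as $\sum_i\alpha_iv_i+\sum_l\beta_le_l$, with $\alpha_i,\beta_l\ge0$ and $\sum_i\alpha_i=1$. Then
\[
 u^TH(z)u=\sum_i\alpha_i\,u^TH(v_i)u+\sum_l\beta_l\,\Theta(u,u,e_l).
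\]
All forms on the right are positive semidefinite on $T$, since $\Theta(u,u,e_l)=\lim_{s\to\infty}s^{-1}u^TH(v_1+se_l)u$. Write each of them on $T$ as a sum of squares of linear forms.
\end{proof}

\begin{corollary}\label{cor:cubic}
Every convex piecewise polynomial function of degree at most three is locally cylindrical.
\end{corollary}

\section{Well-posedness of convex regularized linear regression}\label{sec:wp}

Subsections \ref{sub:sol} and \ref{sub:exist} collect standard facts about solution sets and existence, which hold for every regularizer. The dimension formula is proved in Subsection \ref{sub:uniq}, and continuity is the subject of Subsection \ref{sub:cont}.

\subsection{Solution sets}\label{sub:sol}

Let $\Phi_b$ be the objective function in \eqref{eq:ls}, put $Y=A(\dom f)$, and define
\[
 Q(y):=\argmin\{f(x)\mid Ax=y\}\qquad\text{for }y\in Y.
\]
We write $S_g$ and $Q_g$ when $f$ is replaced by another regularizer $g$. Versions of the next lemma appear in \cite[Section 3]{EDA} and in \cite[Section 2]{YYZ}, where $M$ is called the lifting set.

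\begin{lemma}[solution sets are fibers]\label{lem:fib}
\leavevmode
\begin{enumerate}
\item[(a)] We have $M=\bigcup_bS(b)$. If $x\in S(b)$, then $S(b)=Q(Ax)=\{z\in M\mid Az=Ax\}$.
\item[(b)] If $y\in\relint Y$, then $Q(y)\subseteq M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $x\in S(b)$ if and only if $A^T(b-Ax)\in\partial f(x)$, and any relation $A^Tv\in\partial f(x)$ has this form with $b=Ax+v$. By strict convexity of the squared norm, $A$ is constant on $S(b)$. Hence $S(b)=Q(Ax)$ for $x\in S(b)$. In particular, each $z\in M$ belongs to $Q(Az)$, which gives the last equality.

(b) The affine space $\{x\mid Ax=y\}$ meets $\relint\dom f$, so the sum rule applies \cite[Theorems 6.6 and 23.8]{Roc}. It gives $0\in\partial f(x)+\row(A)$ for $x\in Q(y)$.
\end{proof}

\subsection{Existence}\label{sub:exist}

\begin{lemma}[one bounded solution set suffices]\label{lem:exist}
Suppose that $S(b_0)$ is non-empty and bounded for some $b_0$. Then $\Phi_{b_0}$ has compact sublevel sets, and the following hold.
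\begin{enumerate}
\item[(a)] $S(b)\neq\emptyset$ for all $b$. If $b_j\to b$ and $x_j\in S(b_j)$, then $(x_j)$ is bounded and its cluster points lie in $S(b)$.
\item[(b)] $Q(y)\neq\emptyset$ for all $y\in Y$. If $y_j\in Y$, $y_j\to y\in\relint Y$ and $x_j\in Q(y_j)$, then $(x_j)$ is bounded and its cluster points lie in $Q(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A closed convex function with one non-empty bounded sublevel set has only bounded sublevel sets \cite[Corollary 8.7.1]{Roc}.

(a) Since $M\neq\emptyset$, there are $\alpha$ and $v$ with $f(x)\ge\alpha+v^TAx$ for all $x$. Upper bounds on $\|b\|$ and $\Phi_b(x)$ therefore give a bound on $\|Ax\|$, then an upper bound on $\Phi_{b_0}(x)$, and finally a bound on $\|x\|$. Both claims now follow from the lower semicontinuity of $f$ and the inequalities $\Phi_{b_j}(x_j)\le\Phi_{b_j}(z)$ for fixed $z\in\dom f$.

(b) On $\{x\mid Ax=y\}$, the functions $f$ and $\Phi_{b_0}$ differ by a constant, so $f$ attains its minimum $V(y)$ there. The function $V$ is finite and convex on $Y$, hence continuous on $\relint Y$. Thus $f(x_j)=V(y_j)\to V(y)$. It follows that $\Phi_{b_0}(x_j)$ and $x_j$ are bounded, and lower semicontinuity places the cluster points in $Q(y)$.
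\end{proof}

\subsection{Uniqueness}\label{sub:uniq}

We first slice a solution set orthogonally, which produces a problem with a unique solution. Local splitting then turns each nearby solution of the sliced problem into a whole ball of solutions of the original one.

\begin{lemma}[slicing]\label{lem:slice}
Let $f$ be locally cylindrical and $x\in\relint S(b)$. Put $E=\Par S(b)$ and $g=f+\chi_{x+E^\perp}$. Then $S_g(b)=\{x\}$ and $\aff A(\dom g)=\aff Y$. Moreover, there is $\rho>0$ such that, with $B_E=\{e\in E\mid\|e\|\le\rho\}$, every $w$ with $\|w-x\|<\rho$ satisfies
\[
 w\in S_g(b')\ \Longrightarrow\ w+B_E\subseteq S(b'),\qquad
 w\in Q_g(y)\ \Longrightarrow\ w+B_E\subseteq Q(y),
\]
for all $b'\in\R^m$ and $y\in A(\dom g)$.
\end{lemma}

\begin{proof}
The first claim holds because $S(b)\cap(x+E^\perp)=\{x\}$. Both $A$ and $f$ are constant on $S(b)$. Hence $E\subseteq\Null(A)\cap E_f(x)$, and $f'(x;e)=0$ for $e\in E$. Let $U$ be a ball around $x$ as in Definition \ref{def:lc}, and call its radius $2\rho$. By Lemma \ref{lem:split}, moving within $U$ along $E$ changes neither $Az$ nor $f(z)$.

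The orthogonal projection $\pi$ onto $x+E^\perp$ maps $U$ into $U$ and moves points along $E$. So $A(\dom g)$ contains $A(U\cap\dom f)$, whose affine hull is $\aff Y$.

Let $w\in S_g(b')$ and $\|w-x\|<\rho$. For $z\in U$ we have $\Phi_{b'}(z)=\Phi_{b'}(\pi z)\ge\Phi_{b'}(w)$. Thus $w$ is a local minimizer of $\Phi_{b'}$, and hence a global one. The set $w+B_E$ lies in $U$, so $\Phi_{b'}$ is constant on it. The same argument within $\{z\mid Az=y\}$ proves the statement about $Q$.
\end{proof}

We need three facts from dimension theory \cite[Chapters III, IV and VI]{HW}, for subsets of Euclidean spaces.
\begin{itemize}
\item Dimension is monotone under inclusion and invariant under homeomorphisms, and $\dim[0,1]^k=\dim\R^k=k$.
\item A countable union of compact sets of dimension at most $k$ has dimension at most $k$.
\item (Hurewicz) If $X$ is compact and all fibers of a continuous map $X\to Z$ have dimension at most $k\geq0$, then $\dim X\le\dim Z+k$.
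\end{itemize}

\begin{theorem}[dimension formula]\label{thm:dim}
If $f$ is locally cylindrical and $M\neq\emptyset$, then
\[
 \dim M=r+\max_{b\in\R^m}\dim S(b).
\]
\end{theorem}

\begin{proof}
Let $k\ge0$ be the maximum. The graph of $\partial f$ is closed, so the sets
\[
 M_j=\{x\mid\|x\|\le j\text{ and }A^Tv\in\partial f(x)\text{ for some }\|v\|\le j\}
\]
are compact. Their union is $M$. By Lemma \ref{lem:fib}(a), each non-empty fiber of $A:M_j\to Y$ lies in a solution set. Hence $\dim M_j\le r+k$ for all $j$, and $\dim M\le r+k$.

For the reverse inequality, choose $b$ with $\dim S(b)=k$, and take $x$, $E$, $g$ and $\rho$ as in Lemma \ref{lem:slice}. Lemma \ref{lem:exist} applies to $g$. The compact convex sets
\[
 K_\eta=\{z\in x+E^\perp\mid\Phi_b(z)\le\Phi_b(x)+\eta\}
\]
decrease to $\{x\}$ as $\eta\downarrow0$. Fix $\eta>0$ such that $\|z-x\|<\rho$ on $K_\eta$. By convexity, $K_\eta$ contains an initial part of every segment from $x$ to a point of $\dom g$. Hence $\aff A(K_\eta)=\aff A(\dom g)=\aff Y$. The set $O=\relint A(K_\eta)$ is therefore non-empty and open in $\aff Y$, and it lies in both $\relint Y$ and $\relint A(\dom g)$.

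Let $y\in O$. The non-empty convex set $Q_g(y)$ consists of the minimizers of $\Phi_b$ on $\{z\in x+E^\perp\mid Az=y\}$. This affine space meets $K_\eta$, so $Q_g(y)\subseteq K_\eta$. Lemmas \ref{lem:slice} and \ref{lem:fib} give
\[
 Q_g(y)+B_E\subseteq Q(y)\subseteq M,
\]
and they show that $Q(y)$ is a solution set. The set on the left has dimension $\dim Q_g(y)+k$, since its summands are orthogonal. By the maximality of $k$, the set $Q_g(y)$ is a single point $w(y)$. Lemma \ref{lem:exist}(b) shows that $w$ is continuous on $O$.

The map $(y,e)\mapsto w(y)+e$ from $O\times B_E$ to $M$ is continuous. It is injective, because applying $A$ recovers $y$. Its restriction to a compact cube of dimension $r+k$ is an embedding, so $\dim M\ge r+k$.
\end{proof}

\subsection{Continuity}\label{sub:cont}

By Lemma \ref{lem:exist}(a), a solution map that is single-valued everywhere is continuous. This is the last ingredient of the main theorem.

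\begin{proof}[Proof of Theorem \ref{thm:main}]
The final statement is Theorem \ref{thm:dim}. It shows that (i) implies (ii), and clearly (i) implies (iii).

If (ii) holds, then $M\neq\emptyset$ because $r\ge0$. By Theorem \ref{thm:dim}, every non-empty solution set is a point. Lemma \ref{lem:exist}(a) then gives (i).

If (iii) holds, then solutions exist for all data by Lemma \ref{lem:exist}(a). Suppose that $\dim S(b)\ge1$ for some $b$, and take $x$, $g$ and $\rho$ as in Lemma \ref{lem:slice}. By Lemma \ref{lem:exist}(a) for $g$, every $b'$ near $b$ has a solution $w\in S_g(b')$ with $\|w-x\|<\rho$. Then $S(b')\supseteq w+B_E$ is not a point for any such $b'$, contrary to (iii). So $S$ is single-valued, and (i) follows.
\end{proof}

For piecewise cubic regularizers, continuity can be made quantitative. The graph of $S$ need not be piecewise polyhedral in this case, and the stability under linear perturbations that underlies \cite{CHNS,SHN} may fail. For example, if $A=[1\ \ 0]$ and $f(x)=|x_2|^3$, then subtracting $vx_2$ from the objective moves the solution by $\sqrt{|v|/3}$. We use instead a classical fact about weighted least squares \cite{BT}; see also \cite{Ste}.

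\begin{lemma}[weighted least squares \cite{BT}]\label{lem:wls}
Let $C\in\R^{N\times k}$ have rank $k$, let $c\in\R^N$, and let $W$ be diagonal and positive definite. The minimizer of $(Cu-c)^TW(Cu-c)$ is a convex combination of the vectors $C_I^{-1}c_I$, where $I$ runs over the sets of $k$ rows for which $C_I$ is invertible.
\end{lemma}

Let $f$ be convex and piecewise polynomial of degree at most three. Form a matrix $B$ by stacking the rows of $A$, the rows of the $n\times n$ identity matrix, the normals of the inequalities describing the pieces, and the vectors $a_j^T$ of Lemma \ref{lem:cubic}(b) for every piece. Put
\[
 \kappa:=\max\{\|B_I^{-1}\|\mid B_I\text{ is an invertible }n\times n\text{ submatrix of }B\},
\]
with the spectral norm. The same $B$, and so the same $\kappa$, serves for $\lambda f$ with any $\lambda>0$.

\begin{theorem}[global Lipschitz continuity]\label{thm:lip}
Let $f$ be convex and piecewise polynomial of degree at most three. For all $b_0,b_1\in\R^m$ and $x_0\in S(b_0)$, there is $x_1\in S(b_1)$ with
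\[
 \|x_1-x_0\|\le\kappa\|b_1-b_0\|.
\]
Thus, if $M\neq\emptyset$, solutions exist for all data and $S$ is $\kappa$-Lipschitz in the Hausdorff distance.
\end{theorem}

\begin{proof}
Put $\beta=b_1-b_0$ and $b_\tau=b_0+\tau\beta$, and fix $\varepsilon>0$. For $\tau\in[0,1]$, let $x(\tau)$ be the unique minimizer of $\Phi_{b_\tau}+\frac\varepsilon2\|\cdot-x_0\|^2$. Then $x(0)=x_0$. The curve is continuous by Lemma \ref{lem:exist}(a), and it is semialgebraic by the Tarski--Seidenberg theorem. Semialgebraic functions of one variable are piecewise $C^1$, and semialgebraic subsets of $\R$ are finite unions of points and intervals \cite{BCR}. So, after removing finitely many points, $[0,1]$ splits into open intervals on each of which the curve is $C^1$ and stays in the relative interior of one face of one piece $P_i$.

Fix such an interval, and let $T$ be the subspace parallel to the face. Then $\dot x(\tau)\in T$, and optimality along the face gives
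\[
 u^T\big[A^T(Ax(\tau)-b_\tau)+\nabla p_i(x(\tau))+\varepsilon(x(\tau)-x_0)\big]=0\qquad\text{for all }u\in T.
\]
Differentiating in $\tau$, we obtain
\[
 u^T\big[A^T(A\dot x-\beta)+\nabla^2p_i(x(\tau))\dot x+\varepsilon\dot x\big]=0\qquad\text{for all }u\in T.
\]
By Lemma \ref{lem:cubic}(b), these are the normal equations of the problem
\[
 \min_{u\in T}\ \|Au-\beta\|^2+\sum_jw_j(a_j^Tu)^2+\varepsilon\|u\|^2,
\]
for some weights $w_j\ge0$. Terms with weight zero are dropped.

If $T=\{0\}$, then $\dot x=0$. Otherwise, apply Lemma \ref{lem:wls} in a basis of $T$. It writes $\dot x$ as a convex combination of vectors $u\in T$, each of which satisfies $\dim T$ of the scalar equations in $Au=\beta$, $a_j^Tu=0$, $u=0$, with left sides that are linearly independent on $T$. Append $n-\dim T$ independent normals of $P_i$ whose common null space is $T$. This gives a system $B_Iu=c$ with $B_I$ invertible. The entries of $c$ are zeros or entries of $\beta$ with distinct indices, so $\|u\|\le\kappa\|\beta\|$.

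Hence $\|\dot x\|\le\kappa\|\beta\|$ outside a finite set, and $x_\varepsilon:=x(1)$ satisfies $\|x_\varepsilon-x_0\|\le\kappa\|\beta\|$. This bound does not involve $\varepsilon$. Let $x_1$ be a cluster point of $x_\varepsilon$ as $\varepsilon\downarrow0$. For every $z$ we have $\Phi_{b_1}(x_\varepsilon)\le\Phi_{b_1}(z)+\frac\varepsilon2\|z-x_0\|^2$, so $x_1\in S(b_1)$ by lower semicontinuity.
\end{proof}

Corollary \ref{cor:cubic} and Theorems \ref{thm:main} and \ref{thm:lip} together prove the positive part of Theorem \ref{thm:cubic}.

\section{Implications}\label{sec:imp}

Subsection \ref{sub:cmp} compares the criterion with the known ones and extends it to other data fidelities. Subsections \ref{sub:four} and \ref{sub:max} show that our hypotheses are sharp. Subsection \ref{sub:cx} examines how hard the criterion is to check.

\subsection{Special cases and other data fidelities}\label{sub:cmp}

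\begin{corollary}[piecewise linear regularization]\label{cor:pl}
Let $f$ be convex and piecewise linear, with a domain of any dimension. Then \eqref{eq:ls} is well-posed if and only if $M\neq\emptyset$ and $\dim\partial f(x)\ge n-r$ for all $x\in M$.
\end{corollary}

\begin{proof}
The domain splits into finitely many relatively open polyhedra on which $\partial f$ is constant, and the one containing $x$ has dimension $n-\dim\partial f(x)$ \cite[Proposition 2.1 and Lemma 2.2]{EDA}. The set $M$ is a union of some of them. The stated condition thus means $0\le\dim M\le r$. By Theorem \ref{thm:dim}, this is equivalent to $\dim M=r$.
\end{proof}

For a full-dimensional domain, $n-r=\nullity(A)$ and we recover \eqref{eq:eda}. The requirement $M\neq\emptyset$ is not stated in \cite[Theorem 1.1]{EDA}, but it is needed there too. For $A=[1\ \ 0]$ and $f(x)=x_2$, condition \eqref{eq:eda} is vacuous and no solution exists.

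For Tikhonov regularization $f(x)=\frac12\|Lx\|^2$, the set $M$ is the orthogonal complement of $L^TL\Null(A)$. Its dimension is $\rank(A)+\dim(\Null(A)\cap\Null(L))$. So the classical condition $\Null(A)\cap\Null(L)=\{0\}$ and condition \eqref{eq:eda}, which are contrasted in \cite[Section 4.1]{EDA}, are both instances of $\dim M=r$.

The criterion also extends to data fidelities that are neither smooth nor strictly convex, such as the $l_1$, $l_\infty$, quantile and Huber losses.

\begin{corollary}[general data fidelity]\label{cor:loss}
Let $f$ and $\psi:\R^m\to\R$ be locally cylindrical. The problem of minimizing $\psi(Ax-b)+f(x)$ is well-posed if and only if the set
\[
 N=\{(x,z)\in\R^n\times\R^m\mid0\in\partial f(x)+A^T\partial\psi(z)\}
\]
has dimension $m$.
\end{corollary}

\begin{proof}
The function $\tilde f(x,z)=f(x)+\psi(z)$ is locally cylindrical, and the operator $\tilde A(x,z)=Ax-z$ maps its domain onto $\R^m$. The accessible set of this pair is $N$. The corresponding set $\tilde Q(b)$ consists of the pairs $(x,Ax-b)$ for which $x$ solves the given problem. By Lemma \ref{lem:fib}, $N=\bigcup_b\tilde Q(b)$.

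If the problem is well-posed, then $\tilde Q$ is a homeomorphism from $\R^m$ onto $N$ with inverse $\tilde A$, so $\dim N=m$. Conversely, let $\dim N=m$. By Theorem \ref{thm:main}, least squares for $(\tilde A,\tilde f)$ is well-posed. Lemmas \ref{lem:fib} and \ref{lem:exist}(b) then show that $\tilde Q$ is everywhere single-valued and continuous.
\end{proof}

\subsection{Failure in degree four}\label{sub:four}

We now complete the proof of Theorem \ref{thm:cubic}. Let $A=[1\ \ 0]$ and
\[
 f(t,s)=t^2+t^4+t^2s^2+\phi(s),
\]
where $\phi$ is one of
\[
 \phi_1(s)=\max\{s^2-\tfrac14,0\}^2,\qquad\phi_2(s)=(s-\tfrac14)^4.
\]
Both choices are convex and $C^1$, and satisfy $\phi''(s)\ge3s^2$ for $|s|>\frac12$. Away from $|s|=\frac12$ we have
\[
 f_{tt}=2+12t^2+2s^2,\qquad f_{ts}=4ts,\qquad f_{ss}=2t^2+\phi''(s).
\]
The product $f_{tt}f_{ss}$ is at least $4t^2$ for $|s|<\frac12$ and at least $36t^2s^2$ for $|s|>\frac12$. In both cases it is at least $f_{ts}^2$. Since $f$ is $C^1$, it is convex. Here $r=1$, and the optimality conditions are
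\begin{equation}\label{eq:opt4}
 b=t(3+4t^2+2s^2),\qquad2t^2s+\phi'(s)=0.
\end{equation}
The second equation describes $M$.

For $\phi_1$ we find $M=(\R\times\{0\})\cup(\{0\}\times[-\frac12,\frac12])$, so $\dim M=r$. The solution is unique for $b\neq0$, but $S(0)=\{0\}\times[-\frac12,\frac12]$. Thus (ii) and (iii) of Theorem \ref{thm:main} hold, and (i) fails.

For $\phi_2$ the function $f$ is a polynomial. The objective is coercive and strictly convex in $s$, so the problem is well-posed by Lemmas \ref{lem:fib} and \ref{lem:exist}, with $S(0)=\{(0,\frac14)\}$. By \eqref{eq:opt4}, $|t|$ is of exact order $|b|$ as $b\to0$, and $(\frac14-s)^3=t^2s/2$. Hence $\frac14-s$ is of exact order $|b|^{2/3}$, and $S$ is not Lipschitz near $0$. This proves Theorem \ref{thm:cubic}.

The count also fails for the group lasso. Take $f(x)=\|(x_1,x_2)\|+|x_3|$ and $Ax=(x_1+x_3,x_2)$. Then $M=\{x_3=0\}\cup\{x_2=0,\ x_1x_3\ge0\}$ has dimension $2=r$, while $S((2,0))$ is the segment from $(1,0,0)$ to $(0,0,1)$.

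\subsection{Maximality of the class}\label{sub:max}

The first quartic example has a flat segment with no flat neighbors. If $f$ is an arbitrary function that is not locally cylindrical, we only know that flatness is lost along some sequence of points. The proof below uses two copies of the variable and moves them along this sequence in turns, so that one of them always rests at a point where flatness is lost. Passing a smooth curve through a rapidly converging sequence is a standard device, see \cite{KM}.

\begin{proof}[Proof of Theorem \ref{thm:max}]
If $f$ is locally cylindrical, then so is every function \eqref{eq:gen}, by Proposition \ref{prop:calc} and Corollary \ref{cor:cubic}. Theorem \ref{thm:main} then applies.

Suppose that $f$ is not locally cylindrical. There are $x\in\dom f$, $d\in E_f(x)$ and points $x_j\to x$ of $\dom f$ with $d\notin E_f(x_j)$. Scale $d$ so that $f$ is finite and affine on $[x-2d,x+2d]$. By \eqref{eq:tube}, the intersection $C$ of $\dom f$ with a small closed cube around $x$ satisfies $C+[-1,1]d\subseteq\dom f$. Passing to a subsequence, assume that $x_j\in C$ and $\|x_j-x\|\le8^{-j}$ for all $j\ge0$. The function
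\[
 G(z,s)=f(z+sd)+f(z-sd)+\|z\|^2
\]
is Lipschitz on $C\times[0,1]$. For $z\in C$ and $0<s\le1$ it satisfies
\begin{equation}\label{eq:G}
 G(z,s)\ge G(z,0),\qquad G(x,s)=G(x,0),\qquad G(x_j,s)>G(x_j,0).
\end{equation}

\emph{Two curves.} Fix a smooth function $\sigma:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $i\in\{1,2\}$, $j\ge1$ and $\tau\in I_j:=[2^{-j},2^{1-j}]$, define
\[
 \gamma_i(\tau)=\begin{cases}
 x_j&\text{if }j-i\text{ is even},\\
 x_{j+1}+\sigma(2^j\tau-1)(x_{j-1}-x_{j+1})&\text{if }j-i\text{ is odd}.
 \end{cases}
\]
Set $\gamma_i(\tau)=x$ for $\tau\le0$ and $\gamma_i(\tau)=\gamma_i(1)$ for $\tau\ge1$. The definitions on adjacent intervals fit together smoothly. On $I_j$, the quantities $\gamma_i-x$, $\gamma_i'$ and $\gamma_i''$ are $O(8^{-j})$, $O(4^{-j})$ and $O(2^{-j})$, respectively. So $\gamma_i:\R\to C$ is $C^2$ with bounded second derivative. For each $\tau\in(0,1]$, at least one of $\gamma_1(\tau)$ and $\gamma_2(\tau)$ is a point $x_j$.

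\emph{The regularizer.} Let $\mu$ exceed the Lipschitz constant of $G$, and put
\[
 h(\tau,z_1,z_2)=\nu\tau^2+\sum_{i=1}^2\big(\|z_i\|^2+\mu\|z_i-\gamma_i(\tau)\|_1\big).
\]
The term $\|z_i-\gamma_i(\tau)\|_1$ is the maximum of the functions $e^T(z_i-\gamma_i(\tau))$ over $e\in\{-1,1\}^n$. Since $\gamma_i''$ is bounded, adding a fixed multiple of $\tau^2$ makes all of them convex. So $h$ is strictly convex when $\nu$ is large. With $P=[0,1]\times C\times C\times[0,1]$, the function
\[
 F(\tau,z_1,z_2,s)=\nu\tau^2+\sum_{i=1}^2\big(G(z_i,s)+\mu\|z_i-\gamma_i(\tau)\|_1\big)+\chi_P(\tau,z_1,z_2,s)
\]
has the form \eqref{eq:gen}. Let $A(\tau,z_1,z_2,s)=\tau$. Then $A(\dom F)=[0,1]$ and $r=1$.

\emph{The accessible set.} For fixed $\tau,s\in[0,1]$, the choice of $\mu$ makes $z_i=\gamma_i(\tau)$ the unique minimizer of $F$ in $(z_1,z_2)$. Now \eqref{eq:G} gives
\[
 Q_F(0)=\{(0,x,x)\}\times[0,1],\qquad
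 Q_F(\tau)=\{(\tau,\gamma_1(\tau),\gamma_2(\tau),0)\}\quad\text{for }0<\tau\le1.
\]
The minimal value $\nu\tau^2+\sum_iG(\gamma_i(\tau),0)$ is a convex Lipschitz function on $[0,1]$. It therefore has a subgradient $v$ at each $\tau\in[0,1]$, and $A^Tv$ is a subgradient of $F$ at every point of $Q_F(\tau)$. By Lemma \ref{lem:fib}(a), $M$ is the union of the sets $Q_F(\tau)$, and each of them is a solution set.

Thus $M$ consists of a segment and a simple curve joined at a common endpoint. In particular, $\dim M=1=r$. The problem is ill-posed, because $Q_F(0)$ is not a point.
\end{proof}

In this construction $M$ is homeomorphic to $[0,1]$, just as for the well-posed problem with $A=1$ and $f=\chi_{[0,1]}$. So no other topological invariant of $M$ could take the place of its dimension.

For piecewise polynomials of any degree, a single copy of $f$ and a piecewise linear term already produce a counterexample.

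\begin{proposition}[piecewise polynomial case]\label{prop:ppmax}
A convex piecewise polynomial function $f$ is locally cylindrical if and only if (i) and (ii) of Theorem \ref{thm:main} are equivalent for every $A$ and every proper regularizer $f+g$ with $g$ convex and piecewise linear.
\end{proposition}

\begin{proof}
One direction follows from Proposition \ref{prop:calc}, Corollary \ref{cor:cubic} and Theorem \ref{thm:main}. If $f$ is not locally cylindrical, then \eqref{eq:star} fails for some piece, by Lemma \ref{lem:glue}. So $d^T\nabla p_i$ equals a constant $c$ on a segment $[z,z+d]\subseteq P_i$, but not on all of $P_i$. Let $P$ be the intersection of $P_i$ with a cube that contains the segment in its interior. Take $g(x)=\chi_P(x)-c\,d^Tx/\|d\|^2$, and choose $A$ with $\Null(A)=\R d$. Then $r=\dim P-1$.

On the segment, the subgradient $\nabla p_i-cd/\|d\|^2$ of $f+g$ is orthogonal to $d$ and so lies in $\row(A)$. By Lemma \ref{lem:fib}(a), the segment lies in one solution set, and the problem is ill-posed.

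Every point of $M\cap\relint P$ minimizes $f+g$ along $d$, so it satisfies $d^T\nabla p_i=c$. Hence $M$ is covered by the relative boundary of $P$ and a proper algebraic subset of $\aff P$, which gives $\dim M\le r$. Finally, $M$ is semialgebraic, and $A(M)\supseteq\relint A(P)$ by compactness of $P$ and Lemma \ref{lem:fib}(b). Therefore $\dim M=r$.
\end{proof}

\subsection{Computational complexity}\label{sub:cx}

Deciding well-posedness is co-NP-hard for several piecewise linear regularizers \cite[Section 4.3]{EDA}. Although the criterion keeps its form up to degree three, checking it then becomes as hard as deciding arbitrary real polynomial systems. Let $\exists\R$ be the class of problems that reduce in polynomial time to the solvability over $\R$ of a system of integer polynomial equations and inequalities. Let $\forall\R\supseteq\text{co-NP}$ be the class of their complements.

We use the theorem of Mn\"ev and Shor \cite{Mnev,Shor}, see also \cite{Mat}. It states that it is $\exists\R$-complete to decide whether there are points in the plane that realize a prescribed orientation, clockwise or counterclockwise, for every triple.

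\begin{theorem}[complexity]\label{thm:cx}
Let $f=p+\chi_P$, where $P$ is a non-empty bounded polyhedron given by inequalities and $p$ is a polynomial that is promised to be convex on $P$. Assume that $A$, $p$ and $P$ have rational coefficients. Deciding whether \eqref{eq:ls} is well-posed is in co-NP for $\deg p\le2$, and it is $\forall\R$-complete for $\deg p\le3$.
\end{theorem}

\begin{proof}
Since $P$ is compact, Lemma \ref{lem:exist} shows that the problem is ill-posed exactly when two distinct points satisfy the Karush--Kuhn--Tucker conditions for a common $b$. This is an existential statement over $\R$. If $\deg p\le2$, guess the active constraints of both points and a coordinate in which the first exceeds the second. What remains is a linear feasibility problem. This proves both upper bounds.

For hardness, list the coordinates of the planar points in a vector $y\in\R^m$. The prescribed orientations form a system $q_1(y)>0,\dots,q_k(y)>0$ of homogeneous quadratic inequalities. The symmetric matrix of each $q_i$ has at most two non-zero entries per row, equal to $\pm\frac12$. Hence $|q_i(y)|\le\|y\|^2$ and $\|\nabla q_i(y)\|\le2\|y\|$. For $(y,u,s)\in\R^m\times\R^k\times\R$, put $A(y,u,s)=y$ and
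\begin{align*}
 P&=\{(y,u,s)\mid\|y\|_\infty\le1,\ 0\le s\le u_i\le m\text{ for all }i\},\\
 p(y,u,s)&=3km\|y\|^2+\sum_{i=1}^k\big(\tfrac12u_i^2-u_iq_i(y)\big).
\end{align*}
On $P$, the second derivative of $p$ in a direction $(\eta,\omega,\zeta)$ is
\[
 6km\|\eta\|^2+\sum_i\big(\omega_i^2-2\omega_i\nabla q_i(y)^T\eta-2u_iq_i(\eta)\big)\ge(6km-4km-2km)\|\eta\|^2=0.
\]
So $p$ is convex on $P$. The set $Q(y)$ is described by $u_i=\max\{q_i(y),0\}$ and $0\le s\le\min_iu_i$. It contains two points exactly when all $q_i(y)$ are positive. By homogeneity, such a $y$ can be scaled into the open unit cube. Lemma \ref{lem:fib} now shows that the problem is ill-posed if and only if the orientations are realizable.
\end{proof}

\section{Conclusions}

For locally cylindrical regularizers, the single equation $\dim M=\dim A(\dom f)$ is equivalent to existence, uniqueness and continuity for all data. It contains the piecewise linear criterion and the Tikhonov criterion, and any excess in it equals the dimension of the largest solution set. Among functions that are locally Lipschitz on a polyhedral domain, the class cannot be enlarged if sums and linear substitutions are to remain allowed. For piecewise polynomials, degree three is the last degree in which the criterion always holds, and also the last in which well-posedness always implies Lipschitz continuity.

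Some important regularizers, the group lasso among them, lie outside the class, and for them the dimension count can give the wrong answer. Our stability estimate keeps the forward operator fixed. It would be of interest to know the best modulus of continuity under perturbations of $A$ in the piecewise cubic case.

\end{document}
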